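\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\fs}{f^{\star}}

\begin{document}

\title{The Statistical Cost of Node-Specific Features\\ in Decentralized Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized kernel ridge regression, nodes that use different features can still cooperate by comparing predictions on the data of their neighbors. We determine how much of the network's data can be exploited in this way. Suppose that the features on each node approximate the kernel to resolution $\kappa$, that the input distributions differ by a relative amount $\eta$, and that each node has enough inputs to estimate its feature covariances. On every connected graph, the minimax error of a node is then, up to absolute constants, $\min_R\{(1+R+\eta^2R^2)\kappa+\Phi(N(R))\}$. Here $N(R)$ counts the labels within $R$ hops and $\Phi$ is the centralized error. The lower bound holds even with unlimited communication and computation. The upper bound is attained by a new consensus penalty, in one pass over a tree. We also show that the existing DeKRR-DDRF estimator is optimal on rings with non-IID data, and polynomially suboptimal on rings with IID data and on expanders.
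\end{abstract}

\section{Introduction}
\IEEEPARstart{K}{ernel} ridge regression (KRR) estimates a function $\fs$ in a reproducing kernel Hilbert space (RKHS) from noisy values. The attainable accuracy is governed by the eigenvalues $\mu_1\geq\mu_2\geq\cdots$ of the kernel. With $n$ labels of noise variance $\sigma^2$, the benchmark over the unit ball is
\begin{equation}\label{eq:phi}
\Phi(n)=\min_{k\geq0}\left\{\mu_{k+1}+\frac{\sigma^2k}{n}\right\},
\end{equation}
which is the order of the minimax risk in the associated Gaussian sequence model \cite{dlm}.

When $N$ labels are spread over a network of $J$ nodes, one would like every node to reach $\Phi(N)$. Most decentralized methods give all nodes the same random features (RFs, \cite{rahimi}) and make their coefficients agree \cite{coke,richards,chang}. For identically distributed data, this approach can attain centralized rates \cite{richards}. Shared features, however, cannot be adapted to the data of each node. The DeKRR-DDRF method of Yang \emph{et al.} \cite{yang} therefore lets node $p$ select its own feature map $z_p$, and couples the decision functions $f_p=\theta_p^\top z_p$ through their predictions. On a $\Delta$-regular graph with $n$ labels per node and uniform parameters, it solves
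\begin{equation}\label{eq:dekrr}
\min_{\{\theta_p\}}\ \sum_{p=1}^J\Big\{|f_p-y|_p^2+\lambda\|\theta_p\|_2^2+\frac{c}{2\Delta}\sum_{q\in\mathcal N_p}|f_p-f_q|_p^2\Big\},
\end{equation}
where $\mathcal N_p$ is the set of neighbors of $p$ and $|\cdot|_p^2$ is the mean square over the labeled data of $p$. Yang \emph{et al.} prove that their iteration decreases the objective, and they report gains on non-IID data. They do not address whether (\ref{eq:dekrr}), or any other use of the same information, can recover the accuracy of pooled data.

Agreement on predictions has been studied in several other forms. Predd \emph{et al.} \cite{predd} enforce it by successive projections, and Taya \emph{et al.} \cite{taya} by distillation on shared unlabeled inputs. Closest to our question, Afonin and Karimireddy \cite{afonin} analyze distillation between kernel regressors as alternating projections, and show that heterogeneity degrades particular protocols. Precise test errors are available for graph-coupled least squares in a common parametrization \cite{schnoor}. In networked information aggregation \cite{kearns,bateni}, agents with different features pass on predictions for the same examples, so that they combine features rather than samples. To our knowledge, the minimax error with node-specific features was not known.

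We determine this error for every graph. We consider all algorithms that see the labels and the feature values computed in \cite{yang}, where each feature map is evaluated on the inputs of its own node and of the neighbors. Let $\kappa$ be the resolution of the features, $\eta$ the heterogeneity of the input distributions, and $N_j(R)$ the number of labels within $R$ hops of node $j$. The minimax error at node $j$ is of order
\begin{equation}\label{eq:law}
F_j:=\min_{R=0,1,2,\ldots}\Big\{(1+R+\eta^2R^2)\,\kappa+\Phi\big(N_j(R)\big)\Big\}.
\end{equation}
With shared features, error $\kappa+\Phi(N)$ is attainable up to a constant. With node-specific features, the approximation error $\kappa$ is paid again at every hop, and it accumulates quadratically when the data are also non-IID. Labels beyond a certain distance are therefore of no use to node $j$, however many messages are exchanged.

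Our contributions are the following.
\begin{itemize}
\item We prove the lower bound in (\ref{eq:law}) by letting the feature coordinates rotate slowly across the network, in a way that leaves the joint law of neighboring features unchanged. Slow rotations are the Mermin--Wagner device used in group synchronization \cite{abbe}, and our IID construction is a discrete geometric phase \cite{berry}. Errors from aligning overlapping covariance blocks are also studied in \cite{bishop}.
\item We attain (\ref{eq:law}) with a penalty that gives a lower weight to the disagreement that a node cannot represent. It works for arbitrary feature maps and needs one pass over a tree.
\item We bound the risk of (\ref{eq:dekrr}) from above and below, and identify networks on which it is optimal and networks on which it is not.
\end{itemize}

\noindent\textbf{Organization and Notations.} Section~\ref{sec:model} describes the model and the algorithm. Section~\ref{sec:minimax} proves (\ref{eq:law}), Section~\ref{sec:compare} compares it with DeKRR-DDRF, and Section~\ref{sec:conclusion} concludes.

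We write $a\lesssim b$ if $a\leq Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The positive semi-definite order is $\preceq$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\dist$ refer to $L^2(\rho)$ for a reference distribution $\rho$. The first standard basis vector is $\mathbf e_1$.

\section{Decentralized KRR with Node-Specific Features}\label{sec:model}
\subsection{Problem Formulation}
The network is a connected undirected graph with $J\geq2$ nodes and diameter $\diam$. Node $p$ draws $M_p$ inputs from a distribution $\rho_p$, and the first $N_p\geq1$ of them are labeled:
\[
y=\fs(x)+\xi,\qquad \E[\xi\mid x]=0,\qquad \E[\xi^2\mid x]\leq\sigma^2 .
\]
All samples are independent. The setting of \cite{yang} has $M_p=N_p$.

Node $p$ owns a feature map $z_p$ with at most $D$ coordinates, padded with zeros to length $D$. Let $V_p$ be the span of these coordinates. The maps are fixed before the samples are drawn. They may depend on the distributions and on $\fs$, for example through a separate sample used for feature selection.

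The \emph{records} of node $p$ are its labels and the values $z_q(x)$, for each of its inputs $x$ and each $q\in\mathcal N_p\cup\{p\}$. An \emph{algorithm} for node $j$ is any measurable, possibly randomized, rule that maps the records of all nodes to a predictor $\hat f_j$ that is a function of $z_j$. Its \emph{error} is $\|\hat f_j-\fs\|^2_{L^2(\rho_j)}$.

This definition permits a fusion center and unlimited communication. Its restriction is that inputs are accessed only through the recorded features, as they are in DeKRR-DDRF once the features have been selected.

\subsection{Random Features on Different Nodes}
Fix $\sigma>0$, $\eta\in[0,1]$, $D\geq2$, $\kappa>0$ and a nonnegative sequence $\mu_1=\mu_2\geq\mu_3\geq\cdots$ with $\mu_{D+1}\leq\kappa\leq\mu_1$. The condition $\mu_1=\mu_2$ excludes a one-dimensional signal space, in which nothing can rotate. An instance is \emph{admissible} if there are a distribution $\rho$ and a kernel with the following properties.
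\begin{itemize}
\item[(A1)] The $i$-th eigenvalue of the kernel's integral operator $K$ on $L^2(\rho)$ is at most $\mu_i$, and $\fs$ has RKHS norm at most one.
\item[(A2)] The integral operator $K_p$ of $z_p(x)^\top z_p(x')$ satisfies $K_p\preceq2K+\kappa I$ and $K\preceq2K_p+\kappa I$ for every $p$.
\item[(A3)] For every $p$ and every linear combination $h$ of $\fs$ and the features,
\[
e^{-\eta}\|h\|^2\leq\|h\|^2_{L^2(\rho_p)}\leq e^{\eta}\|h\|^2 .
\]
\item[(A4)] Under $\rho_p$, every such $h$ has sub-Gaussian norm at most $2\|h\|_{L^2(\rho_p)}$.
\end{itemize}
Condition (A2) says that $K_p+\kappa I$ is within a factor of two of $K+\kappa I$. This is the usual guarantee of leverage-based RFs \cite{bach,avron}. Condition (A3) holds whenever $e^{-\eta}\leq d\rho_p/d\rho\leq e^{\eta}$. Condition (A4) serves only to compare empirical and population norms.

Let $Z_p\theta=\theta^\top z_p$, so that $K_p=Z_pZ_p^*$. By (A2), $K\preceq AA^*$ for $A=[\sqrt2Z_p,\ \sqrt\kappa I]$. Douglas' lemma \cite{douglas} then gives $K^{1/2}=AB$ for a contraction $B$. Hence every node has a vector $\theta_p^\circ$ with
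\begin{equation}\label{eq:approx}
\|\theta_p^\circ\|_2^2\leq2,\qquad\|Z_p\theta_p^\circ-\fs\|^2\leq\kappa .
\end{equation}

The \emph{minimax error} $\mathcal E_j$ is the infimum of all $\varepsilon$ such that some algorithm for node $j$ has error at most $\varepsilon$, with probability at least $0.9$, on every admissible instance. The algorithm may know the graph and the parameters above.

\subsection{Algorithm Development}
The penalty in (\ref{eq:dekrr}) charges the whole difference between two neighbors. Part of that difference is unavoidable, because $V_p\neq V_q$, and the optimizer reduces this part by shrinking both functions. The effect resembles locking in finite element methods \cite{babuska}. We therefore give separate weights to the whole difference and to the part that the receiving node can represent.

Fix a root $j$, a radius $R$ and a weight $\gamma\in(0,2]$. Take a breadth-first tree on the nodes within $R$ hops of $j$. Give each tree node $q$ an additional virtual child $q'$, which has $V_{q'}=V_q$ and carries the labels of $q$. Let $\mathcal C_q$ be the set of children of $q$, including $q'$. Define the weights
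\[
S_{q'}=N_q,\qquad S_q=\sum_{p\in\mathcal C_q}S_p,\qquad S=S_j=N_j(R).
\]
Below, sums over $q$ run over the real nodes of the tree. Each label is counted in at most $R+1$ of their weights, so
\begin{equation}\label{eq:depth}
\sum_qS_q\leq(R+1)S .
\end{equation}

Every real or virtual node $p$ holds a function $h_p\in V_p$. The children of $q$ have the weighted mean $\bar h_q=\sum_{p\in\mathcal C_q}(S_p/S_q)h_p$. Let $\|\cdot\|_q^2$ be the mean square over all $M_q$ inputs of $q$, and let $\Pi_q$ be the least-squares projection onto $V_q$ in this norm. The penalty at node $q$ is
\begin{equation}\label{eq:penalty}
B_q=S_q\|h_q-\Pi_q\bar h_q\|_q^2+\gamma^2\sum_{p\in\mathcal C_q}S_p\|h_q-h_p\|_q^2 .
\end{equation}
The root regularizes by restricting its output $g$ to a subspace $U\subseteq V_j$. We minimize
\begin{equation}\label{eq:obj}
\mathcal L(g,h)=\sum_qN_q|h_{q'}-y|_q^2+(R+1)\sum_qB_q+S\|g-h_j\|_j^2 .
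\end{equation}
Each term involves only a node and its children. The variables can thus be eliminated from the leaves upward, as in Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Decentralized Regression with a Split Consensus Penalty}\label{alg}
\begin{algorithmic}[1]
\REQUIRE the records, the root $j$, the radius $R$, the rank $k\leq D$, and the weight $\gamma$.
\ENSURE a decision function $\hat f_j\in V_j$.
\STATE Let $U$ be spanned by the functions $\theta^\top z_j$, where $\theta$ ranges over the $k$ leading eigenvectors of the empirical second-moment matrix of $z_j$ at the root.
\FOR{each tree node $q$, from the leaves to the root}
\STATE Set $\varphi_{q'}(h_{q'})=N_q|h_{q'}-y|_q^2$, and collect $S_p$ and $\varphi_p$ from the real children.
\STATE Compute the quadratic function $\varphi_q(h_q)=\min_{\{h_p:\,p\in\mathcal C_q\}}\big\{(R+1)B_q+\sum_{p\in\mathcal C_q}\varphi_p(h_p)\big\}$.
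\STATE If $q\neq j$, send $S_q$ and $\varphi_q$ to the parent.
\ENDFOR
\STATE Output the $g\in U$ that minimizes $\min_{h_j}\{\varphi_j(h_j)+S\|g-h_j\|_j^2\}$.
\end{algorithmic}
\end{algorithm}

All quantities in the algorithm are computable from the records. Once the records and the tree are available, it takes $R$ rounds, and each tree edge carries $O(D^2)$ numbers in total.

\section{Minimax Analysis}\label{sec:minimax}
The difficulty in the upper bound is that different nodes project in different norms, and a product of such projections can amplify errors. The difficulty in the lower bound is that an algorithm may learn the joint distribution of neighboring features exactly.

\begin{theorem}\label{thm}
For every connected graph, every node $j$ and all sample sizes, $\mathcal E_j\gtrsim F_j$, where $F_j$ is defined in (\ref{eq:law}). There is an absolute constant $C_0$ such that, if
\begin{equation}\label{eq:samples}
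N_p\geq C_0(D+\log J),\qquad M_p\geq C_0(D+\log J)\min\{\eta^{-2},\diam\}
\end{equation}
for all $p$, then $\mathcal E_j\asymp F_j$, and Algorithm~\ref{alg} attains this order.
\end{theorem}

When $\eta$ is of order one, (\ref{eq:samples}) asks only for a constant multiple of $D+\log J$ labels per node, and no unlabeled inputs are needed. If all nodes share one feature map, the records are those of the complete graph, and $R=1$ gives error $\lesssim\kappa+\Phi(N)$. If feature maps may be forwarded for $m$ hops, the theorem applies to the $m$-th power of the graph. The factor multiplying $\kappa$ then becomes $1+R/m+\eta^2R^2/m^2$.

\subsection{Upper Bound}
Let $\mathcal A_\gamma$ be the event that, for all neighbors $p,q$ and all $h\in V_p+V_q+\R\fs$,
\begin{equation}\label{eq:event}
e^{-\gamma}\|h\|^2\leq\|h\|_q^2\leq e^{\gamma}\|h\|^2,\qquad e^{-2}\|h\|^2\leq|h|_q^2\leq e^{2}\|h\|^2 .
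\end{equation}
The next result needs neither a common kernel nor (A4). In particular, it covers features that were selected to fit only the target.

\begin{proposition}\label{prop:upper}
Suppose that $\dist(\fs,V_p)^2\leq\kappa$ for all $p$. Condition on inputs for which $\mathcal A_\gamma$ holds. Let $U\subseteq V_j$ have dimension at most $k$ and not depend on the labels. Then the minimizer of (\ref{eq:obj}) satisfies
\[
\E\|\hat g-\fs\|^2\lesssim\dist(\fs,U)^2+\big(R+1+\gamma^2(R+1)^2\big)\kappa+\frac{\sigma^2k}{N_j(R)} .
\]
\end{proposition}

\noindent\textit{Proof of Proposition~\ref{prop:upper}.}
Let $P_q$ be the orthogonal projection of $L^2(\rho)$ onto $V_q$.

First, we replace $\Pi_q$ by $P_q$. For $p\in\mathcal C_q$, put $d=h_p-P_qh_p$. Then $d\perp V_q$, $\|d\|\leq\|h_p-h_q\|$ and $(\Pi_q-P_q)h_p=\Pi_qd$. By (\ref{eq:event}), the symmetric form $\langle\cdot,\cdot\rangle_q-\langle\cdot,\cdot\rangle$ has norm at most $e^\gamma-1\leq4\gamma$ on $V_p+V_q$. Therefore
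\[
e^{-2}\|\Pi_qd\|^2\leq\|\Pi_qd\|_q^2=\langle\Pi_qd,d\rangle_q-\langle\Pi_qd,d\rangle\leq4\gamma\|\Pi_qd\|\,\|d\| .
\]
By convexity, $S_q\|(\Pi_q-P_q)\bar h_q\|^2\lesssim\gamma^2\sum_{p\in\mathcal C_q}S_p\|h_q-h_p\|^2$. The triangle inequality and (\ref{eq:event}) now give
\begin{equation}\label{eq:equiv}
B_q\asymp S_q\|h_q-P_q\bar h_q\|^2+\gamma^2\sum_{p\in\mathcal C_q}S_p\|h_q-h_p\|^2 .
\end{equation}

Second, we show that the objective controls the root. Write $\zeta=(g,h)$, and let $Q(\zeta)$ be (\ref{eq:obj}) with all labels set to zero. This quadratic form is positive definite. Since $P_q$ is a contraction,
\[
S_q\|h_q\|\leq\sum_{p\in\mathcal C_q}S_p\|h_p\|+S_q\|h_q-P_q\bar h_q\| .
\]
Summing over $q$ and cancelling the real nodes other than the root yields
\[
S\|h_j\|\leq\sum_qN_q\|h_{q'}\|+\sum_qS_q\|h_q-P_q\bar h_q\| .
\]
By the Cauchy--Schwarz inequality, (\ref{eq:depth}), (\ref{eq:event}) and (\ref{eq:equiv}), the right side is $\lesssim\sqrt{SQ(\zeta)}$. Using also the last term of (\ref{eq:obj}), we obtain
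\begin{equation}\label{eq:stable}
S\|g\|^2\lesssim Q(\zeta)\qquad\text{for all }\zeta .
\end{equation}

Third, we construct a point with a small objective value. Let $g^\circ$ be the projection of $\fs$ onto $U$. Set $h^\circ_{q'}=P_q\fs$ and, recursively, $h_q^\circ=P_q\bar h_q^\circ$. Put $\varepsilon_p=\|h_p^\circ-\fs\|^2$. For a fixed $q$, define
\[
d=\bar h_q^\circ-h_q^\circ,\qquad w_p=S_p/S_q,\qquad s=\sum_{p\in\mathcal C_q}w_p\|h_p^\circ-\bar h_q^\circ\|^2 .
\]
Since $d\perp V_q$, we have $|\langle d,h_q^\circ-\fs\rangle|=|\langle d,\fs-P_q\fs\rangle|\leq\sqrt\kappa\|d\|$. Hence
\[
\sum_{p\in\mathcal C_q}w_p\varepsilon_p-s=\|\bar h_q^\circ-\fs\|^2\geq\varepsilon_q+\|d\|^2-2\sqrt\kappa\|d\|\geq\varepsilon_q+\tfrac12\|d\|^2-2\kappa .
\]
Moreover, $s+\|d\|^2=\sum_pw_p\|h_p^\circ-h_q^\circ\|^2$. It follows that
\[
\varepsilon_q+\frac12\sum_{p\in\mathcal C_q}w_p\|h_p^\circ-h_q^\circ\|^2\leq\sum_{p\in\mathcal C_q}w_p\varepsilon_p+2\kappa .
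\]
Multiply by $S_q$ and sum over $q$. With $\varepsilon_{q'}\leq\kappa$ and (\ref{eq:depth}), this gives
\begin{equation}\label{eq:telescope}
S\varepsilon_j+\frac12\sum_q\sum_{p\in\mathcal C_q}S_p\|h_p^\circ-h_q^\circ\|^2\leq3(R+1)S\kappa .
\end{equation}
Let $\mathcal L_0$ be (\ref{eq:obj}) with noiseless labels. The first term on the right of (\ref{eq:equiv}) vanishes at $\zeta^\circ=(g^\circ,h^\circ)$. Thus (\ref{eq:event}) and (\ref{eq:telescope}) imply
\[
\mathcal L_0(\zeta^\circ)\lesssim S\beta,\qquad\beta:=\dist(\fs,U)^2+\big(R+1+\gamma^2(R+1)^2\big)\kappa .
\]

Finally, let $\tilde\zeta$ minimize $\mathcal L_0$. Then $Q(\tilde\zeta-\zeta^\circ)=\mathcal L_0(\zeta^\circ)-\mathcal L_0(\tilde\zeta)\lesssim S\beta$, so (\ref{eq:stable}) gives $\|\tilde g-\fs\|^2\lesssim\beta$. In coordinates, let $X$ map $\zeta$ to its fitted labels. Then $\hat\zeta-\tilde\zeta=Q^{-1}X^\top\xi$ and $X^\top X\preceq Q$. This vector therefore has mean zero and covariance at most $\sigma^2Q^{-1}$. For a unit function $\phi\in U$, (\ref{eq:stable}) yields
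\[
\E\langle\hat g-\tilde g,\phi\rangle^2\leq\sigma^2\sup_{\zeta\neq0}\frac{\langle g,\phi\rangle^2}{Q(\zeta)}\lesssim\frac{\sigma^2}{S} .
\]
Summing over an orthonormal basis of $U$ proves the claim. \qed

\medskip
\noindent\textit{Proof of the upper bound in Theorem~\ref{thm}.}
Take $\gamma=2\max\{\eta,\diam^{-1/2}\}$. We use the following fact \cite[Theorem~5.39]{vershynin}. On an $r$-dimensional space satisfying (A4), the mean square over $m\geq r+t$ independent samples has uniform relative error $\lesssim\sqrt{(r+t)/m}$, with probability at least $1-2e^{-t}$. Apply it with $r\leq2D+1$ and $t=\log(80J^2)$ to the at most $2J^2$ comparisons in (\ref{eq:event}). By (A3) and (\ref{eq:samples}), $\mathcal A_\gamma$ has probability at least $0.95$ when $C_0$ is large enough.

On this event, (A1) and (A2) show that the $(k+1)$-th eigenvalue of the root's empirical second-moment matrix is at most $e^2(2\mu_{k+1}+\kappa)$. Projecting $\theta_j^\circ$ from (\ref{eq:approx}) onto the $k$ leading eigenvectors gives $\dist(\fs,U)^2\lesssim\mu_{k+1}+\kappa$.

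The minimum in (\ref{eq:law}) is attained at some $R\leq\diam$, and there $\gamma^2(R+1)^2\lesssim1+R+\eta^2R^2$. Restricting (\ref{eq:phi}) to $k\leq D$ adds at most $\mu_{D+1}\leq\kappa$. With these choices, Proposition~\ref{prop:upper} and (A3) bound the conditional expected error by a constant multiple of $F_j$. Markov's inequality completes the proof. \qed

\subsection{Lower Bound}
Fix $2\leq k\leq D$ and $0<a^2\leq\mu_k$, and put $b^2=\kappa/2$. The input consists of centered jointly Gaussian vectors $u$ and $w_\ell$ in $\R^k$, where the index $\ell$ runs over groups of nodes. Under $\rho$, each of these vectors is standard and $u$ is independent of $(w_\ell)$. The noise is $\mathcal N(0,\sigma^2)$. We use the kernel $a^2u^\top u'$ and set
\begin{equation}\label{eq:hard}
\fs=a\,\mathbf e_1^\top u,\qquad z_\ell=aO_\ell u+bw_\ell ,
\end{equation}
where the $O_\ell$ are orthogonal matrices.

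Conditions (A1) and (A4) are immediate. For $h\in L^2(\rho)$, the vectors $\E[hz_\ell]$ and $aO_\ell\E[hu]$ differ by at most $b\|h\|$ in Euclidean norm. Their squared norms are $\langle h,K_\ell h\rangle$ and $\langle h,Kh\rangle$, so (A2) holds as well.

The unknown will be a vector $v$, uniform on $\{0\}\times\{\pm(k-1)^{-1/2}\}^{k-1}$. Let $O_v(t)$ be the rotation by angle $t$ in the plane of $\mathbf e_1$ and $v$, oriented so that $O_v(\pi/2)\mathbf e_1=v$. We begin with a form of Fano's inequality.

\begin{lemma}\label{lem:fano}
Suppose that in the instance indexed by $v$, the pair $(z_j,\fs)$ has under $\rho_j$ the law of $(au+bw,\ av^\top u)$, with $u,w$ independent and standard. Let $\mathbb P_v$ be the law of all records. If $\KL(\mathbb P_v\|\mathbb P_0)\leq(k-1)/100$ for all $v$ and some fixed law $\mathbb P_0$, then every algorithm has error at least $a^2/4$ with probability greater than $0.1$, on average over $v$.
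\end{lemma}

\noindent\textit{Proof of Lemma~\ref{lem:fano}.}
We have $\E[\fs\mid z_j]=a^2v^\top z_j/(a^2+b^2)$, and the law of $z_j$ does not depend on $v$. Write the projection of $\hat f_j$ onto linear functions of $z_j$ as $a^2\hat v^\top z_j/(a^2+b^2)$. The error is at least
\begin{equation}\label{eq:err}
\frac{a^2b^2}{a^2+b^2}+\frac{a^4}{a^2+b^2}\|\hat v-v\|_2^2 .
\end{equation}
An error below $a^2/4$ thus implies $\|\hat v-v\|_2\leq1/2$, and hence $v^\top\hat v/\|\hat v\|_2\geq\sqrt3/2$.

If the records are drawn from $\mathbb P_0$ independently of $v$, Hoeffding's inequality bounds the probability of this event by $e^{-3(k-1)/8}$. Suppose that it had probability at least $0.9$ under the true joint law. The binary entropy of $0.9$ is below $0.326$ nats, so data processing would give
\[
\E_v\KL(\mathbb P_v\|\mathbb P_0)\geq0.9\cdot\tfrac38(k-1)-0.326>\frac{k-1}{100},
\]
a contradiction. \qed

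\medskip
The main step shows that a slow rotation can be hidden completely from every node. Partition the nodes into \emph{cells}, arranged along a path or a cycle, such that neighbors lie in the same cell or in consecutive cells. All nodes in cell $\ell$ use the map $z_\ell$. A node in cell $\ell$ then records at most $z_{\ell-1},z_\ell,z_{\ell+1}$.

\begin{lemma}\label{lem:hide}
Suppose that consecutive cells satisfy
\begin{equation}\label{eq:step}
\|O_\ell-O_{\ell+1}\|_{\mathrm{op}}\leq\delta:=\frac16\max\Big\{\frac{b^2}{a^2},\ \frac{\eta b}{a}\Big\}.
\end{equation}
Then there is an admissible instance of the form (\ref{eq:hard}) with the following properties at every node of every cell $\ell$.
\begin{itemize}
\item[(i)] The law of $(z_{\ell-1},z_\ell,z_{\ell+1})$ does not depend on the rotations.
\item[(ii)] The law of the records depends on the rotations only through $O_{\ell-1},O_\ell,O_{\ell+1}$.
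\item[(iii)] The pair $(z_\ell,\fs)$ has the law of $(au+bw,\ a(O_\ell\mathbf e_1)^\top u)$, with $u,w$ independent and standard.
\end{itemize}
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{lem:hide}.}
Suppose first that $\delta=b^2/(6a^2)$. We give all nodes the same distribution $\rho$. For cells $\ell,m$ at distance one or two, set
\[
\E[w_\ell w_m^\top]=\frac{a^2}{b^2}\big(I-O_\ell O_m^\top\big),
\]
and let more distant cells be uncorrelated. This block matrix is symmetric and has identity diagonal blocks. In each block row, the norms of the other blocks sum to at most $(a^2/b^2)(2\delta+4\delta)=1$. It is therefore a covariance matrix. For cells at distance one or two,
\[
\E[z_\ell z_m^\top]=a^2O_\ell O_m^\top+a^2\big(I-O_\ell O_m^\top\big)=a^2I,
\]
while $\E[z_\ell z_\ell^\top]=(a^2+b^2)I$. This proves (i). The identities $\E[z_m\fs]=a^2O_m\mathbf e_1$ and $\E[(\fs)^2]=a^2$ then give (ii) and (iii). Condition (A3) is trivial.

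Otherwise $\delta=\eta b/(6a)$. Let $u$ and all $w_m$ be independent under $\rho$. A node in cell $\ell$ obtains an input by drawing from $\rho$ and replacing
\[
w_m\quad\text{by}\quad w_m+\frac ab(O_\ell-O_m)u,\qquad m=\ell\pm1 .
\]
This linear map differs from the identity by at most $\sqrt2\,a\delta/b\leq\eta/4$ in operator norm. It multiplies the variance of a linear function by a factor between $(1-\eta/4)^2\geq e^{-\eta}$ and $(1+\eta/4)^2\leq e^{\eta}$, which proves (A3). In terms of the original draw and $\tilde u=O_\ell u$, we have
\[
z_m=a\tilde u+bw_m\quad(m=\ell-1,\ell,\ell+1),\qquad\fs=a(O_\ell\mathbf e_1)^\top\tilde u .
\]
Since $\tilde u$ is standard and independent of the $w_m$, all three properties follow. \qed

\medskip
\noindent\textit{Proof of the lower bound in Theorem~\ref{thm}.}
Taking $k=2$, $a^2=\kappa$ and $O_\ell\equiv I$, the first term of (\ref{eq:err}) shows that $\mathcal E_j\geq\kappa/3$. We may therefore assume that $F_j>9\kappa$.

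Write $T(R)=(1+R+\eta^2R^2)\kappa$, and let $R$ be the largest integer with $T(R)<F_j/3$. Since $T(1)\leq3\kappa$, we have $R\geq1$, and
\[
(R+\eta^2R^2)\kappa\geq T(R)/2\geq T(R+1)/8\geq F_j/24 .
\]
Let $k\geq0$ be the smallest integer with $\mu_{k+1}<F_j/3$. Then $k\leq D$. The definition of $F_j$ forces $\sigma^2k/N_j(R)>F_j/3$. Hence $k\geq1$ and $\mu_k\geq F_j/3$. If $k=1$, we replace it by $2$, which preserves both inequalities because $\mu_2=\mu_1$. Set
\begin{equation}\label{eq:a}
a^2=\frac1{400}\min\Big\{(R+\eta^2R^2)\kappa,\ \mu_k,\ \frac{\sigma^2k}{N_j(R)}\Big\}\gtrsim F_j .
\end{equation}

Let cell $\ell$ consist of the nodes at distance $\ell$ from $j$, and take
\[
O_\ell=O_v\Big(\frac\pi2\max\{1-\ell/R,\,0\}\Big).
\]
Consecutive rotations differ by at most $\pi/(2R)$. Thus (\ref{eq:step}) holds if $a^2\leq\max\{\kappa R/(6\pi),\ \eta^2\kappa R^2/(18\pi^2)\}$, and (\ref{eq:a}) guarantees this. Lemma~\ref{lem:hide} now supplies an admissible instance for each $v$.

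By (ii), the records at distance greater than $R$ have the same law for all $v$. By (i), so do the features recorded at every node. Define $\mathbb P_0$ by replacing each label within distance $R$ with an independent $\mathcal N(0,\sigma^2)$ variable. This law does not depend on $v$. By data processing from the pair $(x,y)$, each replaced label contributes at most $\E[(\fs)^2]/(2\sigma^2)$ to the divergence. Therefore
\[
\KL(\mathbb P_v\|\mathbb P_0)\leq\frac{N_j(R)a^2}{2\sigma^2}\leq\frac{k-1}{100} .
\]
Property (iii) and Lemma~\ref{lem:fano} give $\mathcal E_j\geq a^2/4\gtrsim F_j$. \qed

\medskip
\noindent\textit{Remark (average error on a ring).} On a ring with $N_p\equiv n$, the value $F_j$ does not depend on $j$. The expected error averaged over all nodes is then also $\gtrsim F_j$ on some admissible instance. To see this, use single nodes as cells and divide $a^2$ in (\ref{eq:a}) by five.

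If $J<10R$, give every node the angle $\pi/2$. There are at most $5N_j(R)$ labels, so the same divergence bound holds, and Lemma~\ref{lem:fano} applies at every node. Otherwise, choose $\lfloor J/(5R)\rfloor$ disjoint arcs of $5R$ nodes, each with its own independent $v$. On the successive fifths of an arc, let the angle be zero, rise linearly, equal $\pi/2$, fall linearly, and be zero. Let it be zero outside the arcs. Only the records of an arc depend on its $v$, and they contain at most $5N_j(R)$ labels. Conditionally on the other arcs, Lemma~\ref{lem:fano} gives expected error at least $a^2/40$ at each node of a middle fifth. There are at least $J/10$ such nodes.

\medskip
Lemma~\ref{lem:hide} couples the features to each other or to the distributions. A weaker limit remains for IID data and independently drawn features. We show this for the linear-plus-noise surrogate of high-dimensional RFs \cite{mei}, with orthogonal weights.

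\begin{proposition}\label{prop:random}
Let $M_p=N_p=n$ and $\rho_p=\rho$ for all $p$. Let $\Lambda$ be the combinatorial Laplacian of the graph, and put $G_{jj}=[(I+\sigma^2\Lambda/\kappa)^{-1}]_{jj}$. In (\ref{eq:hard}), give each node an independent $w_p$ and an independent, uniformly random orthogonal matrix. Take $a^2=\min\{\mu_k,\ \sigma^2kG_{jj}/(2000n)\}$. Then every algorithm for node $j$ has expected error at least $a^2/40$.
\end{proposition}

On a long ring with $\kappa\leq\sigma^2$, we have $G_{jj}\asymp\sqrt\kappa/\sigma$. The bound is then that of pooling about $\sigma/\sqrt\kappa$ nodes.

\medskip
\noindent\textit{Proof of Proposition~\ref{prop:random}.}
Let $t$ be the $j$-th column of $(I+\sigma^2\Lambda/\kappa)^{-1}$, scaled so that $t_j=\pi/2$. Put $O_p=O_v(t_p)$. We may generate the matrix of node $p$ as $W_pO_p$, where the $W_p$ are independent, uniform and independent of $v$. Reveal the $W_p$ to the algorithm and undo them. This leaves the features $z_p=aO_pu+bw_p$.

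At node $p$, condition on the standard vector $\tilde u=O_pu$. Then $z_q$ has mean $aO_qO_p^\top\tilde u$, and the label has mean $a(O_p\mathbf e_1)^\top\tilde u$. Let $\mathbb P_0$ be the law of the records when $t=0$. Since $\|O_qO_p^\top-I\|_F^2\leq2(t_p-t_q)^2$,
\[
\KL(\mathbb P_v\|\mathbb P_0)\leq na^2\sum_p\Big\{\frac{t_p^2}{2\sigma^2}+\frac2\kappa\sum_{q\in\mathcal N_p}(t_p-t_q)^2\Big\}
\leq\frac{4na^2}{\sigma^2}\,t^\top\Big(I+\frac{\sigma^2}{\kappa}\Lambda\Big)t=\frac{\pi^2na^2}{\sigma^2G_{jj}} .
\]
This is at most $(k-1)/100$, so Lemma~\ref{lem:fano} applies. \qed

\section{Comparison with DeKRR-DDRF}\label{sec:compare}
\subsection{Risk of the Original Objective}
Consider a $\Delta$-regular graph with $N_p\equiv n$ and $N=nJ$. Let $L=\Lambda/\Delta$ be its normalized Laplacian. Condition on inputs for which $\mathcal A_2$ holds. Let $\mathcal R(c,\lambda)=J^{-1}\sum_p\E\|\hat f_p-\fs\|^2$ be the average risk of the minimizer of (\ref{eq:dekrr}).

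\begin{proposition}\label{prop:dekrr}
For every admissible instance and all $c\geq0$ and $\lambda>0$,
\begin{equation}\label{eq:dekrr-up}
\mathcal R(c,\lambda)\lesssim\lambda+(1+c)\kappa+\frac{\sigma^2}{N}\Tr\big[(I+cL)^{-1}\big]\sum_{i=1}^D\min\Big\{1,\frac{\mu_i+\kappa}{\lambda}\Big\}.
\end{equation}
For each $2\leq k\leq D$ with $\mu_k\geq\kappa$, there is an admissible IID instance on which, for all $c\geq0$ and $\lambda>0$,
\begin{equation}\label{eq:dekrr-low}
\mathcal R(c,\lambda)\gtrsim\min\Big\{\mu_k,\ \frac{\sigma^2k}{N}\Tr\Big[\Big(I+\frac{\mu_k}{\kappa}L\Big)^{-2}\Big]\Big\}.
\end{equation}
\end{proposition}

The two bounds reflect the same effect: the consensus penalty acts as an additional ridge of size $c\kappa$. A value of $c$ large enough to average the noise over the network can thus erase the signal.

\medskip
\noindent\textit{Proof of Proposition~\ref{prop:dekrr}.}
Let $Z=\bigoplus_pZ_p$, and let $L$ act on the node index. Let $H$ be the quadratic part of (\ref{eq:dekrr}). By (\ref{eq:event}), $H$ is within constant factors of
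\[
H_0=Z^*(I+cL)Z+\lambda I
\]
in the order $\preceq$. The noise in the linear term of (\ref{eq:dekrr}) has covariance at most a constant multiple of $(\sigma^2/n)Z^*Z$. Recall that $0\preceq A\preceq B$ implies $\Tr A^2\leq\Tr B^2$. The variance part of $\mathcal R$ is therefore
\begin{equation}\label{eq:var}
\lesssim\frac{\sigma^2}{N}\Tr\,\Gamma^2,\qquad\Gamma=ZH_0^{-1}Z^* .
\end{equation}
The reverse inequality holds in the same way when the noise variance equals $\sigma^2$.

For (\ref{eq:dekrr-up}), evaluate the noiseless objective at the vectors $\theta_p^\circ$ of (\ref{eq:approx}). Its value is $\lesssim J(\lambda+(1+c)\kappa)$, which bounds the total squared bias by (\ref{eq:event}). Next, the formula $\langle g,\Gamma g\rangle=\max_\theta\{2\langle g,Z\theta\rangle-\theta^\top H_0\theta\}$ gives
\[
\Gamma\preceq\Gamma_1:=(I+cL)^{-1},\qquad\Gamma\preceq\Gamma_2:=\bigoplus_pK_p(K_p+\lambda I)^{-1}.
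\]
Consequently,
\[
\Tr\,\Gamma^2\leq\Tr(\Gamma\Gamma_1)\leq\Tr(\Gamma_2\Gamma_1)=\sum_p[(I+cL)^{-1}]_{pp}\,\Tr\big[K_p(K_p+\lambda I)^{-1}\big].
\]
Each $K_p$ has rank at most $D$ and $i$-th eigenvalue at most $2\mu_i+\kappa$. This proves (\ref{eq:dekrr-up}).

For (\ref{eq:dekrr-low}), use (\ref{eq:hard}) with $a^2=\mu_k$, all rotations equal to $I$, and an independent $w_p$ at each node. On the $k$ nonzero features per node,
\[
Z^*Z=(a^2+b^2)I,\qquad H_0=a^2(mI+cL),\qquad m=\frac{a^2+b^2+\lambda+cb^2}{a^2}.
\]
By the normal equations and (\ref{eq:event}), the noiseless solution satisfies $\tilde\theta^\top H\tilde\theta\lesssim a^2\sqrt J\|\tilde\theta\|_2$. Hence $J^{-1}\|Z\tilde\theta\|^2\lesssim a^2/m^2$. If $m$ exceeds a large absolute constant, the average squared bias is at least $a^2/4$, because $\|\fs\|=a$. Otherwise $m\lesssim1$ and $c\lesssim\mu_k/\kappa$. In that case $\Tr\,\Gamma^2\gtrsim k\,\Tr[(I+\mu_kL/\kappa)^{-2}]$, and the reverse of (\ref{eq:var}) proves (\ref{eq:dekrr-low}). \qed

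\subsection{Results on Common Networks}
Let $\sigma=1$ and $\mu_i\asymp i^{-\alpha}$ with $\alpha>1$. Constants may now depend on $\alpha$. Take $\kappa\asymp D^{-\alpha}$, the best resolution that $D$ features can have for such a spectrum, and assume (\ref{eq:samples}). Shared features reach the centralized error $\Phi(N)\asymp N^{-\alpha/(\alpha+1)}$ with a number of features of order $D_*=N^{1/(\alpha+1)}$.

\subsubsection{Rings}
On a ring, $J^{-1}\Tr[(I+cL)^{-s}]\asymp J^{-1}+(1+c)^{-1/2}$ for $s=1,2$. Choose $c=R^2$ and $\lambda=\kappa+\Phi(N_j(R))$. The sum in (\ref{eq:dekrr-up}) is $\lesssim\lambda^{-1/\alpha}$, so
\[
\mathcal R(c,\lambda)\lesssim(1+R^2)\kappa+\Phi(N_j(R)).
\]
For $\eta\asymp1$, the best $R$ gives $F_j$. By the remark in Section~\ref{sec:minimax}, DeKRR-DDRF is thus rate-optimal on rings with non-IID data. If $\kappa\leq\Phi(n)$ and the ring is longer than the optimal radius, Theorem~\ref{thm} gives
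\[
\mathcal E_j\asymp(\kappa/n^2)^{\alpha/(3\alpha+2)}\quad(\eta\asymp1),\qquad\qquad\mathcal E_j\asymp(\kappa/n)^{\alpha/(2\alpha+1)}\quad(\eta=0).
\]
Neither error decreases when more nodes are added.

\subsubsection{Features needed for the centralized rate}
By Theorem~\ref{thm}, error $\lesssim\Phi(N)$ is attainable exactly when
\[
D\gtrsim D_*(1+R+\eta^2R^2)^{1/\alpha}
\]
for some radius $R$ with $N_j(R)\gtrsim N$. For DeKRR-DDRF, apply (\ref{eq:dekrr-low}) with $\mu_k$ a large constant multiple of $\Phi(N)$. The centralized rate then requires $\Tr[(I+\mu_kL/\kappa)^{-2}]\lesssim1$. Since $L\preceq2I$, this forces $(D/D_*)^\alpha\gtrsim\sqrt J$ on every regular graph, including the complete graph. Table~\ref{tab} lists the resulting requirements.

\begin{table}[h]
\centering
\caption{Order of $(D/D_*)^\alpha$ required for the centralized rate. The first two columns are necessary for all algorithms and sufficient for Algorithm~\ref{alg}.}\label{tab}
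\begin{tabular}{l|c|c|c}
\toprule
Network & Minimax, $\eta=0$ & Minimax, $\eta\asymp1$ & Objective (\ref{eq:dekrr}), either case\\
\midrule
Ring & $J$ & $J^2$ & $J^2$\\
Two-dimensional torus & $\sqrt J$ & $J$ & between $J$ and $J\log J$\\
Bounded-degree expander & $\log J$ & $\log^2J$ & at least $\sqrt J$\\
Complete graph & $1$ & $1$ & at least $\sqrt J$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We have determined, up to absolute constants and on every connected graph, the minimax error of kernel regression when feature maps are node-specific and are evaluated only one hop away. Using the labels within $R$ hops costs $(1+R+\eta^2R^2)\kappa$. Further communication of the records cannot reduce this cost, and a split consensus penalty attains it.

The lower bound does not apply if the nodes can evaluate a common feature map, or can all evaluate their features on a common set of representative inputs. The theorem measures what such sharing is worth. It assumes a common resolution $\kappa$ and bounded heterogeneity. We have not found the sharp rate for node-dependent resolutions, nor an upper bound that matches Proposition~\ref{prop:random} for independently drawn features.

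\end{document}
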